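# Deep Linear CNNs of Minimal Norm Use at Most Two Frequencies per Image, for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frequencies a linear convolutional network (CNN) needs when its classes share their frequencies. With one convolutional layer, the minimal norm network for $m$ images can need $m(m+1)/2$ frequencies. We show that a second layer removes this quadratic growth. With $L\ge2$ convolutional layers, every minimal norm network uses at most $Lm/(L-1)$ frequencies, on every dataset and for any number of classes. The bound for local minima is twice as large, and both constants are sharp. The larger bound also holds at the end of training with weight decay, from almost every initial condition. For Gaussian images with many classes, we then solve the non-convex minimal norm problem exactly in the limit. The deep network keeps the dominant frequencies, but among these it gives the least weight to the most dominant. For a power-law spectrum with exponent $\alpha$, fitting uninformative labels multiplies the test loss by $L+\alpha$.

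---

A linear CNN with full-size circular kernels treats each spatial frequency separately, and a small weight norm switches many frequencies off. Pinson, Lenaerts and Ginis (2023) described the frequencies that survive. Their exact solutions concern one convolutional layer and classes built from disjoint sets of frequencies. In natural images all classes share all frequencies, and networks stack several convolutions. A shared frequency can serve many classes, but each new output also adds a constraint for every image. Must the number of frequencies per image then grow with the number of classes? After introducing the model (Sec. 1), we show that it can grow for one convolutional layer and cannot for two or more (Sec. 2). We next find which frequencies are kept, and with what weight, for Gaussian images (Sec. 3). Finally, we compute the effect of this selection on the test loss (Sec. 4). The proofs are in the appendices.

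The norm of a linear CNN is known to induce a sparsity penalty in the Fourier domain (Gunasekar et al., 2018; Dai et al., 2021). Its consequences have been studied for several channels (Jagadeesan et al., 2022), for power-law data (Godfrey et al., 2022) and at large depth (Wen and Jacot, 2024). For a single output, minimizers of the non-convex penalty have at most $m$ active units (Savarese et al., 2019). For $p$ outputs the penalty is a row-sparsity penalty (Cotter et al., 2005). The closest bounds that we know are those of Shenouda et al. (2024), who obtain $\min(mp,m^2)$ active units in the convex case by dimension counting. We know of no published bound for the non-convex case that is linear in $m$ and independent of $p$. Our argument uses the removal formula from subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013), and a reduction to optimal design that is known in the convex case (Sagnol and Pauwels, 2019). Dey and Donoho (2025) study the limit of many outputs for convex recovery and for message passing. Our limit concerns the global minimizer of the non-convex problem.

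## 1. Prerequisites

**Notation.** There are $m$ images with $N=n^2$ pixels, and $p$ outputs. The vectorized images are the columns of $X\in\mathbb R^{N\times m}$, and $r=\operatorname{rank}X\le m$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the pseudo-inverse.

**Architecture.** The network has $L$ circular convolutions with $n\times n$ kernels $K_i$, followed by a fully connected layer $W$. Let $\operatorname{dbc}(K_i)$ be the matrix of the $i$-th convolution. The hidden features, the training outputs and the squared norm are

$$Z=\operatorname{dbc}(K_L)\cdots\operatorname{dbc}(K_1)X,\qquad \hat Y=WZ,\qquad \mathcal N=\|W\|_F^2+\sum_{i=1}^L\|\operatorname{dbc}(K_i)\|_F^2 .$$

For $L=1$ this is the minimal norm problem of Pinson et al. Any other positive weighting of the layers, including ordinary weight decay, becomes a multiple of $\mathcal N$ after rescaling the layers by constants with product one.

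**Frequencies.** We use the orthonormal basis of cosines and sines, indexed by $j=1,\dots,N$. A *frequency* $b$ is a wave vector together with its negative. It owns $d_b=2$ basis vectors, or $d_b=1$ if the two wave vectors coincide. On their span, layer $i$ acts as $|k_{i,b}|$ times an orthogonal map, and these gains can be chosen independently. Hence

$$\|\operatorname{dbc}(K_i)\|_F^2=\sum_b d_b|k_{i,b}|^2 .$$

The network *uses* $b$ if $\mu_b=\prod_i|k_{i,b}|^2>0$. For $j\in b$ we also write $k_{i,j}$ and $\mu_j$. The rows of $Z$ and the columns of $W$ belonging to $b$ are $Z_b$ and $W_b$.

**Leverage.** The leverage of $b$ is $H_b=Z_b(Z^TZ)^+Z_b^T$. These matrices are the diagonal blocks of the orthogonal projection onto the column space of $Z$. Therefore

$$0\preceq H_b\preceq I,\qquad \sum_b\operatorname{tr}H_b=\operatorname{rank}Z\le r.\tag{1}$$

**Minimal and stable networks.** A network is *minimal* if no network with the same $\hat Y$ has smaller $\mathcal N$. This includes minimal norm interpolators and global minimizers of any loss with weight decay. A network is *stable* if $\mathcal N'=0$ and $\mathcal N''\ge0$ there along every smooth curve through it on which $\hat Y$ is constant. Minimal networks and local minima are stable.

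## 2. Number of Frequencies for an Arbitrary Dataset

**Theorem 1.** *Let $L\ge2$, and let the dataset and the number of outputs be arbitrary.*

*(a) In a minimal network, every used frequency has $\|H_b\|\ge1-1/L$. At most $\frac{L}{L-1}\,r$ frequencies are used.*

*(b) In a stable network, every used frequency has $\|H_b\|\ge\frac12(1-1/L)$. At most $\frac{2L}{L-1}\,r$ frequencies are used.*

*(c) Let $\mathcal L\ge0$ be a real-analytic loss, such as the MSE or the cross-entropy, and let $\lambda>0$. From almost every initial condition, gradient flow on $\mathcal L(\hat Y)+\lambda\mathcal N$ converges to a stable network.*

*(d) For each $L$, neither constant in (a) and (b) can be lowered. For $L=1$ and every $r$, there is a dataset on which every minimal interpolator uses $r(r+1)/2$ frequencies.*

The mechanism is a comparison of two costs. At a stable network, each of the $L$ kernels spends as much norm on frequency $b$ as the last layer does. Switching $b$ off therefore saves $L\|W_b\|_F^2$. The last layer can compensate, for all classes at once, at an extra cost of at most $\|W_b\|_F^2/(1-\|H_b\|)$. A frequency is thus worth keeping only if $\|H_b\|\ge1-1/L$, and by Eq. (1) there is only $r$ leverage to distribute. For $L=1$ the threshold is zero.

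The proof (Appendix A) uses only that $Z_b$ is positively homogeneous of degree $L>1$ in parameters of its own. Parts (a) and (b) therefore also hold for colour images and any number of channels. They also show that every minimizer of $\sum_j\|B_{:,j}\|_2^{\,q}$ subject to $BX=Y$, with $0<q<1$, has at most

$$\frac{2-q}{2-2q}\,r$$

non-zero columns. For this, take $L=2/q-1$ and $Z_j=|\vartheta_j|^LX_{j,:}$ with scalar parameters $\vartheta_j$.

## 3. Exact Solution for Classes That Share All Frequencies

### 3.1. Structure of the Dataset

Each of the $p$ classes has $m/p$ images, and $Y$ contains the one-hot labels. An image of class $c$ is $\nu\zeta_c+\xi$. The template $\zeta_c$ belongs to the class, the noise $\xi$ belongs to the image, and $\nu\ge0$. All templates and noises are independent with law $N(0,\Sigma)$. In the Fourier basis $\Sigma=\operatorname{diag}(\sigma_j^2)$, with $\sigma_j>0$ constant on each frequency.

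We let $p\to\infty$, at any speed relative to $m$, and make two assumptions:

- The measure $\frac1m\sum_j\delta_{\sigma_j^2}$ converges weakly on $(0,\infty)$ to an atomless measure $\rho$ of finite mass $J>1$. In particular, $N/m\to J$.
- The quantity $\frac1m\sum_j\log^+\sigma_j^2$ stays bounded.

All limits below are in probability.

### 3.2. Structure of the Kernel

Define, with $0^0=1$,

$$\psi(x)=\frac{x^{L-1}(1-x)^{L+1}}{\psi_c},\qquad \psi_c=(1-1/L)^{L-1}L^{-L-1}.$$

On $[1-1/L,1]$ this function decreases strictly from $1$ to $0$, and $\psi^{-1}$ denotes its inverse there. For a threshold $\theta>0$, put

$$\ell(s)=\begin{cases}\psi^{-1}(\theta/s),&s>\theta,\\ 0,&s\le\theta,\end{cases}\qquad\text{with $\theta$ fixed by}\quad\int\ell\,d\rho=1.\tag{2}$$

As $\theta$ increases, the integral decreases continuously from $J$ to $0$, strictly so while it is positive. Hence $\theta$ exists and is unique. Write $\ell_j=\ell(\sigma_j^2)$ and $\kappa=\rho((\theta,\infty))$.

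**Theorem 2.** *Let $L\ge1$, and take any minimal network with $\hat Y=Y$.*

*(a) The power spectrum of each kernel satisfies*

$$\sum_j\left|\frac{|k_{i,j}|^2}{\sum_{j'}|k_{i,j'}|^2}-\frac{\ell_j(1-\ell_j)}{\sum_{j'}\ell_{j'}(1-\ell_{j'})}\right|\longrightarrow0 .$$

*(b) If $L\ge2$, the set of used indices $j$ differs from $\{j:\sigma_j^2>\theta\}$ in $o(m)$ elements. The network thus uses $(\kappa/2+o(1))\,m$ frequencies.*

Part (b) is a dominant frequency bias for shared frequencies, with an explicit threshold. Part (a) shows that the weights follow the opposite order. For $L\ge2$ we have $\ell>1/2$ above the threshold, so the limiting power $\ell(1-\ell)$ decreases strictly with the variance. The kernel is strongest just above the threshold, and it jumps to zero below it.

For $L=1$ the profile is $(\sqrt{\theta/s}-\theta/s)_+$. This has the form of the classical minimum-error transmit filter of Berger and Tufts (1967).

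## 4. Overfitting of Minimal Networks

The test loss is the expectation of $\|y-\hat y\|_2^2$ on a new image of a given class, conditional on the training set. Put

$$\beta=\frac1{1+\nu^2m/p},\qquad \Gamma=\frac{\int\ell^2\,d\rho}{\int\ell(1-\ell)\,d\rho}.$$

**Theorem 3.** *In the setting of Theorem 2, the test loss equals*

$$\beta^2+\beta(1+\nu^2\beta)\big(\Gamma+o(1)\big),$$

*and $\Gamma\ge L-1$ for every spectrum.*

*Suppose that $\rho$ is the image of Lebesgue measure on $(0,J)$ under $u\mapsto u^{-\alpha}$, with $\alpha>0$. Then*

$$\Gamma=L+\alpha-1,\qquad \frac1\kappa=1-\frac1L+\int_{1-1/L}^1\psi(x)^{1/\alpha}dx,\tag{3}$$

*provided that $J$ is at least this value of $\kappa$.*

For $\nu=0$ the labels are independent of the images, and the zero network has test loss $1$. The minimal CNN has test loss $1+\Gamma\ge L$. On a power law this equals $L+\alpha$, so each convolutional layer adds exactly one. For ridgeless regression without convolutions, with infinitely many features and $\alpha>1$, Mallinar et al. (2022) obtain the value $\alpha$.

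Natural images have $\alpha\approx1$ (Field, 1987). For $\alpha=1$ and $L=2$, Eq. (3) gives $\kappa=20/13$. The network then uses $10/13$ of a frequency per image, and its test loss on uninformative labels tends to $3$.

## 5. Discussion

One convolutional layer is a critical case. It is the only depth at which a frequency of arbitrarily small leverage can be worth its cost, and so the only depth at which the count per image can grow with the number of classes. Pinson et al. suggested that the dominant frequency bias may protect against overfitting. Theorem 3 shows that the selection of frequencies has a price once the network interpolates. Their CIFAR experiment is not in this regime.

Our results need full-size kernels. Theorems 2 and 3 describe global minimizers as $p\to\infty$, and they give no rate. For $L=1$ they determine the power spectrum but not the exact support. We do not claim that training finds a global minimizer, or that training without weight decay finds a minimal network. Our statement about training is Theorem 1(c).

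## A. Removing a Single Frequency

We prove Theorem 1(a)–(c). Collect the kernel parameters of frequency $b$ in $\vartheta_b=(\sqrt{d_b}\,k_{i,b})_{i\le L}$. Then

$$\mathcal N=\sum_b\big(\|W_b\|_F^2+\|\vartheta_b\|_2^2\big),$$

and multiplying $\vartheta_b$ by $z>0$ multiplies $Z_b$ by $z^L$. Fix a stable network and put $M=Z^TZ$.

**First-order conditions.** Adding to $W$ a matrix that annihilates $Z$ preserves $\hat Y$. Hence $W=\hat YM^+Z^T$. The rescaling $(\vartheta_b,W_b)\mapsto(z\vartheta_b,z^{-L}W_b)$ also preserves $\hat Y$, so

$$\|\vartheta_b\|_2^2=L\|W_b\|_F^2 .$$

In particular, $W_b\neq0$ for every used frequency.

**The removal curve.** Fix a used $b$. For $z<1$, multiply $\vartheta_b$ by $(1-z)^{1/(2L)}$. This changes $M$ to $M_z=M-zZ_b^TZ_b$, which has the same range as $M$. Choose the last layer $W(z)=\hat YM_z^+Z(z)^T$. We obtain a smooth curve through the given network on which $\hat Y$ is constant.

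The Woodbury identity on the range of $M$ gives

$$M_z^+=M^++zM^+Z_b^T(I-zH_b)^{-1}Z_bM^+ .$$

We have $\|W(z)\|_F^2=\operatorname{tr}(\hat YM_z^+\hat Y^T)$ and $W_b=\hat YM^+Z_b^T$. The change in $\mathcal N$ is therefore

$$\Delta(z)=z\operatorname{tr}\!\big[W_b(I-zH_b)^{-1}W_b^T\big]+L\|W_b\|_F^2\big((1-z)^{1/L}-1\big).$$

**Part (a).** If $\|H_b\|<1-1/L$, then

$$\lim_{z\uparrow1}\Delta(z)\le\|W_b\|_F^2\Big(\frac1{1-\|H_b\|}-L\Big)<0 ,$$

so the network is not minimal. The count follows from Eq. (1).

**Part (b).** Stability gives

$$0\le\Delta''(0)=2\operatorname{tr}(W_bH_bW_b^T)-(1-1/L)\|W_b\|_F^2\le\big(2\|H_b\|-1+1/L\big)\|W_b\|_F^2 .$$

Again Eq. (1) gives the count.

**Part (c).** The objective is coercive, so trajectories are bounded. Bounded trajectories of an analytic gradient flow converge (Łojasiewicz, 1984).

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). We apply this to the time-one map of the flow. Almost every trajectory then converges to a critical point with positive semidefinite Hessian.

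At such a point, the objective has zero first derivative and non-negative second derivative along every smooth curve. If $\hat Y$ is constant on the curve, these derivatives are $\lambda\mathcal N'$ and $\lambda\mathcal N''$. The limit is therefore stable. ∎

## B. A Law That Holds for All Kernels Simultaneously

Let $G$ be a standard Gaussian $N\times m$ matrix. With probability tending to one, $\|G\|^2\le C_0m$ for a constant $C_0$. Let $P=(p/m)Y^TY$, an orthogonal projection of rank $p$. For $a\in[0,\infty)^N$ define

$$S(a)=\tfrac1mG^T\operatorname{diag}(a)G,\qquad \tau(a)=\min\Big\{\sum_j\frac{\|v_j\|_2^2}{a_j}:\ VG=Y\Big\}.\tag{4}$$

Here $v_j$ is the $j$-th column of $V$, and it must vanish if $a_j=0$. If no $V$ is feasible, $\tau(a)=\infty$. Otherwise the range of $P$ lies in that of $S(a)$, and $\tau(a)=\frac1p\operatorname{tr}(PS(a)^+)$.

For $\epsilon\in(0,1)$ put

$$R(a)=(S(a)+\epsilon I)^{-1},\qquad \tau_\epsilon(a)=\tfrac1p\operatorname{tr}(PR(a))\le\tau(a).$$

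Let $t_\epsilon(a)\le1/\epsilon$ be the positive root of

$$\Phi(a,t):=\frac1m\sum_j\frac{a_jt}{1+a_jt}+\epsilon t=1 .$$

Finally, let $\mathcal A_D=\{a:\sum_j\log(1+a_j)\le Dm\}$.

**Proof overview.** The minimal kernel depends on the data, so a limit law for fixed $a$ is not enough. The set $\mathcal A_D$ has a net of size $e^{O(m)}$, while a deviation of $\tau_\epsilon$ has probability $e^{-cmp}$. When $p\to\infty$, no choice of kernel can exploit the fluctuations of the data.

### B.1. Submatrices

**Lemma 4.** *For each $c\in(0,1)$ there is $c'>0$ such that, with probability tending to one, the following holds. For every set $I$ of rows with $\big||I|-m\big|\ge cm$, all $\min(|I|,m)$ singular values of $G_I$ are at least $c'\sqrt m$.*

*Proof.* This is a standard net argument. Transpose $G_I$ if needed to get a $k'\times k$ matrix $A$ with $m\le k'\le N$ and $k'-k\ge cm$.

Suppose that $\|G\|^2\le C_0m$ and that the least singular value of $A$ is below $\eta\sqrt m$. Then some point $v$ in an $\eta$-net of the unit sphere satisfies $\|Av\|_2\le(1+\sqrt{C_0})\eta\sqrt m$. The net has at most $(3/\eta)^k$ points. For fixed $v$ this event has probability at most $(C\eta)^{k'}$, where $C\ge1$ depends only on $C_0$.

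Summing over $v$ and $I$ gives at most $(6C)^N\eta^{cm}$. This tends to zero for small fixed $\eta$. ∎

### B.2. The Uniform Law

**Lemma 5.** *For fixed $D$ and $\epsilon$, we have $\sup_{a\in\mathcal A_D}|\tau_\epsilon(a)-t_\epsilon(a)|\to0$.*

*Proof. Step 1: the net.* Fix $\delta\in(0,1)$. Round each $\log(1+a_j)$ up to a multiple of $\delta$, and call the resulting vector $a'$. The integer multipliers sum to at most $Dm/\delta+N$. There are thus at most $2^{Dm/\delta+2N}$ vectors $a'$, and they lie in $\mathcal A_{D'}$ for a constant $D'$.

Since $0\le a_j'-a_j\le2\delta(1+a_j)$, on the event $\|G\|^2\le C_0m$ we have

$$S(a)+\epsilon I\preceq S(a')+\epsilon I\preceq\big(1+2\delta(1+C_0/\epsilon)\big)\big(S(a)+\epsilon I\big).$$

Rounding therefore changes $\tau_\epsilon$ by $O(\delta/\epsilon^2)$. For $t\le1/\epsilon$, it changes each fraction in $\Phi$ by at most $2\delta/\epsilon$. Since $\partial_t\Phi\ge\epsilon$, it changes $t_\epsilon$ by $O(\delta/\epsilon^2)$ as well.

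*Step 2: removing $P$.* Fix $a'$. The law of $R=R(a')$ is invariant under conjugation by $O\in SO(m)$. The function $O\mapsto\frac1p\operatorname{tr}(PORO^T)$ has Haar mean $\frac1m\operatorname{tr}R$. Its Lipschitz constant in Frobenius norm is at most $2/(\epsilon\sqrt p)$.

A $\Lambda$-Lipschitz function on $SO(m)$ deviates from its mean by $\delta$ with probability at most $2e^{-(m-2)\delta^2/(24\Lambda^2)}$ (Meckes, 2019, Theorem 5.17). Thus

$$\Pr\big(|\tau_\epsilon(a')-\tfrac1m\operatorname{tr}R(a')|>\delta\big)\le2e^{-c\epsilon^2\delta^2mp}.$$

*Step 3: the trace.* Cap the entries of $a'$ at a constant $A$, and call the result $a''$. At most $k=D'm/\log(1+A)$ entries change. Then $R$ changes by a matrix of rank at most $k$ and norm at most $1/\epsilon$. Both $\frac1m\operatorname{tr}R$ and $t_\epsilon$ change by at most $k/(\epsilon m)$, which is below $\delta$ for large $A$.

The gradient of $\frac1m\operatorname{tr}R(a'')$ with respect to $G$ has norm at most $2\sqrt A\,\epsilon^{-3/2}/m$. By Gaussian concentration, this trace is within $\delta$ of its mean except with probability $2e^{-c\delta^2\epsilon^3m^2/A}$.

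For deterministic bounded weights with a convergent empirical distribution, the Marchenko–Pastur theorem states that $\frac1m\operatorname{tr}R-t_\epsilon\to0$ (Silverstein and Bai, 1995). Since $R$ is bounded, the means converge too. By passing to subsequences, they converge uniformly over $[0,A]^N$.

The failure probabilities of Steps 2 and 3 can be summed over the net because $p\to\infty$. Finally, let $\delta\to0$. ∎

### B.3. Removing the Ridge

**Lemma 6.** *Let $a$, which may depend on $G$, lie in $\mathcal A_D$ with probability tending to one. Put $h_j=a_j/(1+a_j)$.*

*(i) If $\tau(a)\le1$, then $\frac1m\sum_jh_j\ge1-o(1)$.*

*(ii) Let $f:(0,\infty)\to[0,1)$ be $\rho$-almost everywhere continuous, with $\rho(f>0)>1$. Suppose that $\frac1m\sum_j|h_j-f(\sigma_j^2)|\to0$. Then $S(a)\succeq c_1I$ with probability tending to one, for a constant $c_1>0$. Moreover, $\tau(a)$ converges to the root $t$ of*

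$$\int\frac{ft}{1-f+ft}\,d\rho=1.$$

*Proof.* (i) By Lemma 5, $t_\epsilon(a)\le1+o(1)$. Hence $1\le(1+o(1))(\frac1m\sum_jh_j+\epsilon)$, and $\epsilon$ is arbitrary.

(ii) For some $c>0$, at least $(1+c)m$ entries of $a$ exceed $c$, with probability tending to one. Lemma 4 then gives $S(a)\succeq c_1I$. Consequently $0\le\tau(a)-\tau_\epsilon(a)\le\epsilon/c_1^2$.

For each $t>0$,

$$\Phi(a,t)\to\int\frac{ft}{1-f+ft}\,d\rho+\epsilon t .$$

The limit is continuous and strictly increasing in $t$, also for $\epsilon=0$. The roots therefore converge. Apply Lemma 5 and let $\epsilon\to0$. ∎

## C. Minimal Norm Weights for Shared Frequencies

We prove Theorems 2 and 3.

### C.1. Reduction to a Design Problem

The rows of $X$ are independent, and row $j$ has covariance $\sigma_j^2(I+\nu^2Y^TY)$. Multiply $X$ and $Y$ on the right by $(I+\nu^2Y^TY)^{-1/2}$. This turns $X$ into $\Sigma^{1/2}G$ and $Y$ into $\sqrt\beta\,Y$.

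Let $B$ be the end-to-end matrix of the network, and put $V=B\Sigma^{1/2}/\sqrt\beta$. The constraint $BX=Y$ becomes $VG=Y$.

For fixed total gains $\mu$, the smallest value of $\|W\|_F^2$ is $\beta\,\tau(\sigma^2\mu)$. By the AM–GM inequality, the kernels cost least when $|k_{i,j}|^2=\mu_j^{1/L}$ for all $i$. Write $\sigma_j^2\mu_j=za_j$, with $z>0$ chosen so that $\tau(a)=1$. Then

$$\mathcal N=\beta/z+Lz^{1/L}\,\mathcal C(a),\qquad \mathcal C(a)=\sum_j(a_j/\sigma_j^2)^{1/L}.$$

For a minimal network, $a$ thus minimizes $\mathcal C$ subject to $\tau(a)=1$, among vectors that are constant on each frequency. The matrix $V$ attains the minimum in Eq. (4), and

$$|k_{i,j}|^2\propto(a_j/\sigma_j^2)^{1/L}.\tag{5}$$

Every vector $a$ with $\mathcal C(a)=O(m)$ lies in some $\mathcal A_D$, because

$$\log(1+a_j)\le\log2+L(a_j/\sigma_j^2)^{1/L}+\log^+\sigma_j^2 .$$

### C.2. The Problem for One Frequency

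Put $\chi=L(\theta\psi_c)^{1/L}$. For $h\in[0,1)$ define

$$\omega_s(h)=\chi\Big(\frac{h}{s(1-h)}\Big)^{1/L}-h .$$

We have $\omega_s(0)=0$, and $\omega_s(h)\to\infty$ as $h\to1$. An interior point is critical exactly when

$$\chi\Big(\frac h{s(1-h)}\Big)^{1/L}=Lh(1-h),\tag{6}$$

which is equivalent to $\psi(h)=\theta/s$. The value at such a point is $h(L(1-h)-1)$. It is negative for $h>1-1/L$ and positive for $h<1-1/L$.

It follows that $\ell(s)$ minimizes $\omega_s$, and that it is the only minimizer when $s\ne\theta$. Eq. (6) holds at $h=\ell(s)$ for all $s$, trivially so when $\ell(s)=0$.

### C.3. Detailed Proof of Theorem 2

Put $a_j^*=\ell_j/(1-\ell_j)$. Eq. (6) gives $\mathcal C(a^*)=O(m)$. Since $\ell<1$, Eq. (2) implies $\rho(\ell>0)>1$. Lemma 6(ii) then gives $\tau(a^*)\to1$.

The vector $\tau(a^*)a^*$ is feasible. The minimizer $a$ therefore satisfies

$$\mathcal C(a)\le\mathcal C(a^*)+o(m),$$

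and so it lies in some $\mathcal A_D$. Put $h_j=a_j/(1+a_j)$. Lemma 6(i) gives $\sum_jh_j\ge m-o(m)$, while $\sum_j\ell_j=m+o(m)$.

The gaps $e_j=\omega_{\sigma_j^2}(h_j)-\omega_{\sigma_j^2}(\ell_j)$ are non-negative, and

$$\sum_je_j=\chi\big(\mathcal C(a)-\mathcal C(a^*)\big)-\sum_j(h_j-\ell_j)\le o(m).\tag{7}$$

Take a compact set of variances that avoids $\theta$, and take $\delta>0$. By continuity and uniqueness of the minimizer, $e_j$ is bounded below by a positive constant whenever $\sigma_j^2$ lies in this set and $|h_j-\ell_j|\ge\delta$. Since $\rho$ has no atoms, the set can be chosen to omit an arbitrarily small fraction of the indices. Thus Eq. (7) implies

$$\sum_j|h_j-\ell_j|=o(m).\tag{8}$$

By Eq. (6),

$$\chi(a_j/\sigma_j^2)^{1/L}-L\ell_j(1-\ell_j)=e_j+h_j-\ell_j .$$

The absolute values of the right side sum to $o(m)$. Together with Eq. (5) and $\int\ell(1-\ell)\,d\rho>0$, this proves part (a).

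For part (b) we must exclude frequencies that are used with a tiny weight. By Eq. (8) and Lemma 6(ii), $S(a)\succeq c_1I$. The leverage $H_b$ is orthogonally similar to $\frac{a_b}mG_bS(a)^{-1}G_b^T$, so

$$\|H_b\|\le a_bC_0/c_1 .$$

Theorem 1(a) now gives $a_b\ge c_1/(2C_0)$ for every used frequency. Each $h_j$ is therefore zero or bounded away from zero. The same is true of $\ell_j$, so Eq. (8) proves (b). ∎

### C.4. Detailed Proof of Theorem 3

Let $\bar x_c$ be the mean training image of class $c$. Given the training set, a new image of this class is Gaussian, with mean $(1-\beta)\bar x_c$ and covariance $(1+\nu^2\beta)\Sigma$. Interpolation implies that $B\bar x_c$ is the label of the class. The test loss is therefore

$$\beta^2+\beta(1+\nu^2\beta)\|V\|_F^2 .$$

We show that $\|V\|_F^2\to\Gamma$ by comparison with bounded deterministic weights.

**Bounded weights.** Let $a^A=\min(a^*,A)$, and let $V^A$ attain $\tau(a^A)$. For $|\eta|<1/A$ put $a^{A,\eta}=a^A/(1+\eta a^A)$. Using $V^A$ in Eq. (4) gives

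$$\tau(a^{A,\eta})\le\tau(a^A)+\eta\|V^A\|_F^2 .$$

Write $g(s)=\min(\ell(s)/(1-\ell(s)),A)$. By Lemma 6(ii), the left side converges to the root $t_A(\eta)$ of

$$\int_{g>0}\frac{t}{1/g+\eta+t}\,d\rho=1 .$$

Taking both signs of $\eta$ shows that $\|V^A\|_F^2\to t_A'(0)$. Implicit differentiation gives

$$t_A'(0)=\frac{\int\ell_A^2\,d\rho}{\int\ell_A(1-\ell_A)\,d\rho},\qquad \ell_A=\frac{g\,t_A(0)}{1+g\,t_A(0)}.$$

This is the usual variance formula of ridgeless regression (Hastie et al., 2022). As $A\to\infty$, dominated convergence gives $t_A(0)\to1$ and $t_A'(0)\to\Gamma$.

**Comparison.** Put $\tilde a=\max(a,a^A)$ and $\|U\|_{\tilde a}^2=\sum_j\|u_j\|_2^2/\tilde a_j$. Choose $D$, independent of $A$, such that $\max(a,a^*)\in\mathcal A_D$ with probability tending to one. Eq. (8) and Lemma 6(ii) give $\tau(\tilde a)\to1$. Hence

$$\|V\|_{\tilde a}^2\le1,\qquad\|V^A\|_{\tilde a}^2\le t_A(0)+o(1),\qquad\big\|\tfrac12(V+V^A)\big\|_{\tilde a}^2\ge1-o(1).$$

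The last inequality holds because the midpoint is feasible in Eq. (4). By the parallelogram identity, $U=V-V^A$ satisfies

$$\|U\|_{\tilde a}^2\le2(t_A(0)-1)+o(1).$$

The set $T=\{j:\tilde a_j>e^{2D}\}$ has at most $m/2$ elements. Outside it, $\|U_{T^c}\|_F^2\le e^{2D}\|U\|_{\tilde a}^2$. Since $UG=0$, Lemma 4 gives

$$c'\sqrt m\,\|U_T\|_F\le\|U_TG_T\|_F=\|U_{T^c}G_{T^c}\|_F\le\sqrt{C_0m}\,\|U_{T^c}\|_F .$$

Thus $\|V-V^A\|_F^2\le C(t_A(0)-1)+o(1)$, with $C$ independent of $A$. Letting $A\to\infty$ proves $\|V\|_F^2\to\Gamma$. The bound $\Gamma\ge L-1$ holds because $\ell\ge(L-1)(1-\ell)$ wherever $\ell>0$.

**Power laws.** Regard $\ell$ as a function of $u\in(0,\kappa)$. With $\theta=\kappa^{-\alpha}$ it satisfies $\psi(\ell)=(u/\kappa)^\alpha$. Computing $\int\ell\,du=1$ by level sets gives the formula for $\kappa$.

Logarithmic differentiation gives

$$u\,\frac{d}{du}\big[(L-1)\ell-L\ell^2\big]=\alpha\,\ell(1-\ell).$$

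The bracket is bounded and vanishes at $u=\kappa$. Put $\gamma=\int\ell^2du$ and integrate by parts. This yields $L\gamma-(L-1)=\alpha(1-\gamma)$. Hence $1-\gamma=1/(L+\alpha)$, and $\Gamma=\gamma/(1-\gamma)=L+\alpha-1$. ∎

## D. Sharpness of the Bounds

We prove Theorem 1(d). Take $p=m$ and $Y=I$. Choose $N'$ frequencies with $d_b=2$, and let the images consist of their cosines only. Let $x_j\in\mathbb R^m$ collect the coefficients of the $j$-th cosine. In each construction these vectors span $\mathbb R^m$, so $r=m$.

The smallest norm of an interpolator with gains $\mu$ on these frequencies is

$$F(\mu)=\operatorname{tr}M(\mu)^{-1}+2L\sum_j\mu_j^{1/L},\qquad M(\mu)=\sum_j\mu_jx_jx_j^T .$$

The gains depend continuously on the parameters. A local minimum of $F$ thus yields a local minimum of $\mathcal N$ among interpolators, and hence a stable network.

**Minimal networks.** Take $N'=3m$ and independent $x_j\sim N(0,\sigma_j^2I)$, with the variances evenly spread over $[1,1+\delta]$. The factor $2$ in $F$ only changes the scale $z$ in Appendix C.1. The proof of Theorem 2 therefore applies with one index per frequency, and the minimal network uses $(\kappa+o(1))m$ frequencies.

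Since $3(1-1/L)>1$, Eq. (2) forces $\theta\ge1$. Therefore $\ell\le\psi^{-1}(1/(1+\delta))$ on the support of $\rho$, and

$$\kappa\ge\frac1{\psi^{-1}(1/(1+\delta))}\longrightarrow\frac L{L-1}\qquad(\delta\to0).$$

**Stable networks.** Fix $\gamma\in\big(\frac{L-1}{2L},1\big)$. Form $\Omega\subset\mathbb Z_{N'}$ by including each pair $\{w,-w\}$ independently with probability $\gamma$. Put $m=|\Omega|$ and

$$\Pi_{jk}=\frac1{N'}\sum_{w\in\Omega}e^{2\pi iw(j-k)/N'}.$$

This is a real orthogonal projection of rank $m$ with constant diagonal $m/N'$. Choose the $x_j$ with Gram matrix $\Pi$, so that $\sum_jx_jx_j^T=I$.

The point $\mu=t\mathbf 1$ is critical for $F$ when $2t^{1+1/L}=m/N'$. With $\circ$ denoting the entrywise product, the Hessian there is

$$t^{-3}\Big[2\,\Pi\circ\Pi-\Big(1-\frac1L\Big)\frac m{N'}I\Big].$$

The circulant matrix $\Pi\circ\Pi$ has eigenvalues

$$\frac1{N'}\#\{(w,w')\in\Omega^2:w+w'=v\},\qquad v\in\mathbb Z_{N'} .$$

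Each has mean at least $\gamma^2$, and each random pair changes it by at most $4/N'$. By McDiarmid's inequality and a union bound, with probability tending to one all eigenvalues are at least $\gamma^2-o(1)$, and $m/N'=\gamma+o(1)$.

The Hessian is then positive definite, and the local minimum uses all $N'=(1/\gamma+o(1))r$ frequencies. Letting $\gamma\downarrow\frac{L-1}{2L}$ gives the constant $\frac{2L}{L-1}$.

**One convolutional layer.** Let $L=1$. Choose $N'=r(r+1)/2$ vectors $u_j\in\mathbb R^r$ such that the matrices $u_ju_j^T$ are linearly independent. Put $M=\sum_ju_ju_j^T$.

Choose $c_j>0$ so that $x_j=c_ju_j$ satisfies $\|M^{-1}x_j\|_2^2=2$, and put $\mu_j=c_j^{-2}$. Then $M(\mu)=M$, and

$$\partial_jF=2-\|M^{-1}x_j\|_2^2=0 .$$

The function $F$ is strictly convex on its domain, because $\operatorname{tr}M^{-1}$ is strictly convex and $\mu\mapsto M(\mu)$ is injective. This $\mu$ is therefore the unique minimizer, and all its $r(r+1)/2$ entries are positive. ∎
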